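# CHOOSING AMONG THE MAXIMIZERS OF THE TWO-SAMPLE EMPIRICAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## Summary

In the two-sample shift model with an unknown continuous distribution $F$, each of the $nm$ differences $Y_j-X_i$ maximizes the empirical likelihood. We ask whether the data can point to a maximizer that is about as accurate as the best of them.

They can, if the samples have comparable sizes and $F$ has a correlation dimension $D\in(0,1)$. The minimizer of $\sum_{i,j}|Y_j-X_i-t|^{1/4}$ is always one of the differences. Its error, like that of the best difference, is $n^{-2/D+o_P(1)}$. When the correlation integral has exact order $r^D$, the ratio of the two errors is bounded in probability. No estimator has a better rate uniformly over small Lipschitz deformations of $F$, and $1/4$ cannot be replaced by any power in $(1/4,1]$.

We also find the minimax rate over distributions on a bounded interval whose correlation integral lies between two powers of $r$. The same estimator attains it, without tuning and without logarithmic loss.

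AMS Subject Classification: Primary 62G05; secondary 62G20, 62C20, 28A80.

Key Words and Phrases: Location Shift, Non-unique NPMLE, Singular Distributions, Correlation Dimension, Hodges–Lehmann Estimator, Adaptive Estimation.

## 1. Introduction

The empirical envelope method of Zhou (2001) starts from a failure of nonparametric maximum likelihood. Two samples differ by a shift $\theta$, and their common shape $F$ is arbitrary, with no density assumed. If $F$ is continuous, the empirical likelihood has $nm$ maximizers, and this set does not shrink to a point. Zhou therefore enlarges the parameter space and obtains a root-$n$ estimator from finitely many constraints.

We return to the maximizers that were set aside. Most are far from $\theta$, but the best one is extremely close. *Can we choose, from the data alone, a maximizer that is about as good as the best?*

For a normal $F$ we cannot, since the best maximizer has error of order $n^{-2}$ and the optimal rate is $n^{-1/2}$. We show that we can for every $F$ with a correlation dimension $D$ strictly between 0 and 1, provided the sample sizes are comparable. The rate exponent is then $2/D$, which exceeds 2 even when $D$ is close to 1. The result covers many singular distributions and densities with strong poles.

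Under finite Fisher information, it is classical that not knowing $F$ costs nothing asymptotically (Stein 1956, Beran 1974, Stone 1975). Faster rates for a known irregular density are treated by Ibragimov and Has'minskii (1981).

For unknown symmetric distributions, Gupta, Lee and Price (2023) give bounds in terms of a smoothed Fisher information. Kao, Xu and Zhang (2024) adapt to boundary behavior by choosing a loss $|x|^p$ with $p\ge2$. Compton and Valiant (2025) attain the known-density rate, up to logarithms, for centered mixtures of symmetric log-concave densities, and show that this is impossible for general symmetric unimodal densities. Wang and Gao (2026) attain it up to constants for symmetric unimodal densities with monotone hazard. We know of no earlier optimal rate for an unknown singular distribution. Our results need no symmetry, shape or moment condition. For bounded densities they give only the root-$n$ rate, so they do not replace the work just cited.

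The accuracy of the best maximizer, whose identity depends on $\theta$, is essentially known. The shortest distance between two sequences is governed by the correlation dimension (Arratia and Waterman 1985; Barros, Liao and Rousseau 2019). What we add is that this accuracy can be reached when the shift is unknown, and that it cannot be improved locally uniformly in $F$.

Section 2 defines the estimator, and Section 3 discusses the assumptions. The theorems are in Section 4, two examples are in Section 5, and the more routine proofs are in the appendix.

## 2. The Maximizers, and a Rule for Choosing One

**Model:** $X_1,\dots,X_n$ are i.i.d. $F$ and, independently, $Y_1,\dots,Y_m$ are i.i.d. $F(\cdot-\theta)$. Both $F$ and $\theta$ are unknown. Throughout, $n\le m\le\kappa n$ for a fixed $\kappa$. Put $N=n+m$ and $Z_{ij}=Y_j-X_i$.

For a trial shift $t$, the empirical likelihood is maximized by the empirical distribution of the pooled values $X_i$ and $Y_j-t$. If $F$ is continuous, the $Z_{ij}$ are almost surely distinct. The maximum is then $4N^{-N}$ when $t$ is one of them and $N^{-N}$ otherwise. So the maximizers are exactly the $Z_{ij}$, and the error of the best one is

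$$\Delta=\min_{i,j}|Z_{ij}-\theta| .$$

Let $Z$ be the difference of two independent draws from $F$. The *correlation integral* and the *correlation dimension* (Grassberger and Procaccia 1983) are

$$C(r)=C_F(r)=P(|Z|\le r),\qquad D=\lim_{r\downarrow0}\frac{\log C(r)}{\log r},$$

the latter when the limit exists. A union bound gives

$$P(\Delta\le r)\le nm\,C(r). \tag{1}$$

**Selection rule:** For $0<p\le1$, let $\hat\theta_p$ be any measurable minimizer of

$$t\mapsto\sum_{i=1}^n\sum_{j=1}^m|Z_{ij}-t|^p . \tag{2}$$

Our estimator is $\hat\theta=\hat\theta_{1/4}$.

For $p<1$, the function (2) is strictly concave between consecutive differences and increases away from their range. Hence $\hat\theta_p$ is one of the $Z_{ij}$. The case $p=1$ includes the estimator of Hodges and Lehmann (1963).

Minimizing (2) is the same as minimizing the energy distance of exponent $p$ between the aligned samples (Székely and Rizzo 2013). Estimators of this kind are familiar in regular problems; see Briol et al. (2019). Ferger (2025) studies minimizers of convex U-processes, but (2) is not convex for $p<1$.

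## 3. Scope of the Assumptions

We shall use conditions of the form

$$K^{-1}r^{b}\le C(r)\le Kr^{a},\qquad 0<r\le1, \tag{3}$$

where $K\ge1$ and

$$0\le a\le b\le1,\qquad a<1,\qquad b>0. \tag{4}$$

We write $C(r)\asymp r^D$ if (3) holds with $a=b=D$. If $F$ merely has dimension $D\in(0,1)$, then (3) holds for all $a<D<b$, with $K$ depending on $a$ and $b$.

For a finite measure $\mu$ define

$$\|\mu\|_r^2=\sum_{k\in\mathbb Z}\mu\big([kr,(k+1)r)\big)^2 .$$

The quantity $\|\mu\|_r$ is monotone and subadditive in $\mu$. By Lemma 1 below, $\|F\|_r^2$ and $C(r)$ agree within a factor of 5. This makes (3) easy to check.

### 3.1 Distributions that are covered

1). *Cantor distributions.* For $0<D\le1$ let $F_D$ be the law of $(1-\lambda)\sum_{k\ge0}B_k\lambda^k$, where $\lambda=2^{-1/D}$ and the $B_k$ are independent fair 0–1 digits. For each $k$ it is carried by $2^k$ non-overlapping intervals of length $\lambda^k$ and equal mass. Hence $C(r)\asymp r^D$, and there is a constant $A$ such that

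$$\text{every interval of length } r \text{ has mass at most } Ar^D. \tag{5}$$

2). *Biased digits.* Let $X\in[0,1]$ have independent binary digits with mean $w\ne0,\frac12,1$. Then $C(r)\asymp r^D$ with $D=-\log_2\{w^2+(1-w)^2\}<1$, although the support is all of $[0,1]$.

3). *Self-similar distributions.* Peres and Solomyak (2000) proved that the correlation dimension of a self-similar measure exists, whatever the overlaps. Such a measure is covered whenever its dimension lies in $(0,1)$.

4). *Poles.* A gamma or Weibull distribution with shape $\alpha<1/2$ has $C(r)\asymp r^{2\alpha}$.

5). *Mixtures.* If $C_F(r)\asymp r^D$ with $D<1$, the same holds for $wF+(1-w)G$, for any $w\in(0,1]$ and any $G$ with a bounded density.

### 3.2 Symmetric distributions

Zhou also considers one sample that is symmetric about an unknown point $\theta$. Change the sign of half the observations. The two halves then follow our model with shift $2\theta$, so the rates of convergence obtained below for $\hat\theta$ carry over. The lower bounds are stated for the two-sample model only.

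## 4. Large Sample Results for the Selected Maximizer

We write $\lesssim$ for an inequality up to a constant factor. In Lemmas 2–4 the factor depends only on $p$. Elsewhere it may also depend on $\kappa$ and on the constants in the hypotheses.

When studying $\hat\theta_p$ we may take $\theta=0$. Put

$$g_t(z)=|z-t|^p-|z|^p,\qquad M_n(t)=\frac1{nm}\sum_{i,j}g_t(Z_{ij}),\qquad M(t)=Eg_t(Z).$$

Since $|g_t|\le|t|^p$, no moments are needed. Let $\varphi$ be the characteristic function of $F$.

**Lemma 1** *For every $F$, $r>0$ and $L\ge1$,*

(i) $\|F\|_r^2\le C(r)$ *and* $C(Lr)\le5L\|F\|_r^2\le5L\,C(r)$;

(ii) $\displaystyle \frac{C(r)}{4r}\le\int_0^{1/r}|\varphi(\xi)|^2d\xi\le\frac{4C(r)}r$.

PROOF: See the appendix. Part (ii) is of the type used by Esseen (1968) for concentration functions. $\diamondsuit$

Thus $C$ never grows much faster than linearly. What matters is how soon it falls behind linear growth. Call $L\ge1$ *admissible at $h$* if

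$$C(Lh)\le L\,C(h)/32 .$$

The value $L=32/C(h)$ is always admissible.

**Lemma 2** *For $0<p\le1$ we have $0\le M(t)\le|t|^pC(|t|)$. If $p<1$ and $L$ is admissible at $h$, then*

$$M(t)\gtrsim h^pL^{p-1}C(h)\qquad\text{for } h/2\le|t|\le h .$$

PROOF: Since $Z$ is symmetric, $M(t)$ is the mean of $\{g_t(Z)+g_{-t}(Z)\}/2$. This variable is at most $|t|^p$, and by concavity it is nonpositive when $|Z|\ge|t|$. This gives the upper bound. For $p=1$ the variable is nonnegative.

For $p<1$ we use the identity

$$|z|^p=c_p\int_0^\infty(1-\cos z\xi)\,\xi^{-1-p}d\xi,\qquad c_p>0. \tag{6}$$

Fubini's theorem applies to $g_t$, because $|\cos z\xi-\cos(z-t)\xi|\le\min(2,|t|\xi)$. It gives

$$M(t)=c_p\int_0^\infty|\varphi(\xi)|^2(1-\cos t\xi)\,\xi^{-1-p}d\xi\ \ge0 . \tag{7}$$

By Lemma 1(ii) and admissibility,

$$\int_{1/(Lh)}^{1/h}|\varphi|^2\ge\frac{C(h)}{4h}-\frac{4C(Lh)}{Lh}\ge\frac{C(h)}{8h}.$$

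On this range, $1-\cos t\xi\ge h^2\xi^2/12$ and $\xi^{1-p}\ge(Lh)^{p-1}$. Substituting in (7) finishes the proof. $\diamondsuit$

Write the Hoeffding decomposition as $M_n-M=\Lambda_n+R_n$. Here $\Lambda_n$ is the sum of the two centered one-sample projections, and $R_n$ is the degenerate part. Define $\bar g_h(z)=h(|z|+h)^{p-1}$ and

$$\sigma_1^2(h)=\int\Big\{\int\bar g_h(y-x)\,dF(x)\Big\}^2dF(y),\qquad\sigma_2^2(h)=E\,\bar g_h(Z)^2 .$$

**Lemma 3** *For every $F$, $0<p\le1$ and $h>0$,*

$$E\sup_{|t|\le h}|\Lambda_n(t)|\lesssim\frac{\sigma_1(h)}{\sqrt n},\qquad E\sup_{|t|\le h}|R_n(t)|\lesssim\frac{\sigma_2(h)}n .$$

PROOF: See the appendix. $\diamondsuit$

The next lemma is the main inequality. It holds for all distributions and all sample sizes.

**Lemma 4** *Let $0<p\le1/4$. If $L$ is admissible at $h$, then*

$$P\big(h/2<|\hat\theta_p-\theta|\le h\big)\lesssim\frac{L^{1-p}}{\{n^2C(h)\}^{1/4}} . \tag{8}$$

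*Moreover, there is a constant $A_p$ such that, for all $s>0$,*

$$P\big(|\hat\theta_p-\theta|>A_ps\big)\le4\{1-C(s)\}. \tag{9}$$

PROOF: Let $\mu_k=F([kh,(k+1)h))$ and $\nu_k=(1+|k|)^{-3/4}$. If $x$ and $y$ lie in cells $k$ and $l$, then $|x-y|+h\ge h(1+|k-l|)/2$. As $p\le1/4$, it follows that

$$\bar g_h(y-x)\le2h^p\nu_{k-l}.$$

We use the discrete Hardy–Littlewood–Sobolev inequality in the form

$$\|\mu*\nu\|_{\ell^4}\lesssim\|\mu\|_{\ell^2}$$

(Hardy, Littlewood and Pólya 1952, Theorem 381, with exponents $2$ and $4/3$). Together with the Cauchy–Schwarz inequality and Lemma 1(i), it yields

$$\sigma_1^2(h)\lesssim h^{2p}\sum_k\mu_k(\mu*\nu)_k^2\le h^{2p}\|\mu\|_{\ell^2}\|\mu*\nu\|_{\ell^4}^2\lesssim h^{2p}C(h)^{3/2}.$$

Since $\sum\nu_j^2<\infty$, we also have

$$\sigma_2^2(h)\lesssim h^{2p}\sum_j\nu_j^2\sum_k\mu_k\mu_{k+j}\lesssim h^{2p}C(h).$$

Now $M_n(\hat\theta_p)\le M_n(0)=0$. On the event in (8), Lemma 2 therefore gives

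$$\sup_{|t|\le h}|M_n(t)-M(t)|\gtrsim h^pL^{p-1}C(h).$$

By Lemma 3 and Markov's inequality, this has probability $\lesssim L^{1-p}(y+y^2)$, where $y=\{n^2C(h)\}^{-1/4}$. This proves (8) when $y\le1$. For $y>1$ there is nothing to prove.

By Markov's inequality again, with probability at least $1-4\{1-C(s)\}$, three quarters or more of the $Z_{ij}$ lie in $[-s,s]$. In that case, for $|t|\ge2s$,

$$M_n(t)\ge\tfrac34\{(|t|-s)^p-s^p\}-\tfrac14|t|^p .$$

The right side is positive once $|t|/s$ exceeds a constant depending on $p$. This proves (9). $\diamondsuit$

We can now answer the question of the introduction.

**Theorem 1** *Let $0<p\le1/4$ and $0<D<1$.*

(i) *If $C(r)\asymp r^D$, then*

$$|\hat\theta_p-\theta|=O_P(n^{-2/D})\qquad\text{and}\qquad1\le\frac{|\hat\theta_p-\theta|}{\Delta}=O_P(1).$$

(ii) *If $F$ has correlation dimension $D$, then $\log|\hat\theta_p-\theta|/\log n$ and $\log\Delta/\log n$ both converge in probability to $-2/D$.*

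PROOF: Assume (3) and (4). The upper bound in (3) then holds for all $r>0$. So for $h\le1$ the value

$$L=(32K^2h^{a-b})^{1/(1-a)}$$

is admissible, and the bound (8) is $\lesssim n^{-1/2}h^{-\beta}$, where

$$\beta=\frac b4+(1-p)\frac{b-a}{1-a}>0 .$$

For $h>1$ the value $L=32K$ is admissible, and the bound (8) is $\lesssim n^{-1/2}$.

Sum these bounds over $h=2\delta,4\delta,\dots$ until $h$ exceeds $A_ps$, and add (9). For $0<\delta\le1$ and $s\ge2$ we get

$$P(|\hat\theta_p-\theta|>\delta)\lesssim n^{-1/2}(\delta^{-\beta}+\log s)+1-C(s). \tag{10}$$

Taking $s=n$ shows that $\hat\theta_p-\theta=O_P(n^{-1/(2\beta)})$.

In case (i), $\beta=D/4$. Also $P(\Delta\le n^{-2/D}/x)\lesssim x^{-D}$ by (1), which gives the statement about the ratio.

In case (ii), let $a\uparrow D$ and $b\downarrow D$, so that $\beta\to D/4$. Then (10) and (1) show that, for every $\eta>0$,

$$n^{-2/D-\eta}\le\Delta\le|\hat\theta_p-\theta|\le n^{-2/D+\eta}$$

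with probability tending to one. $\diamondsuit$

An estimator that is not restricted to the $Z_{ij}$ might conceivably be far more accurate than $\Delta$. If $F$ is known this does happen; see Section 5. The next theorem shows that a slight uncertainty about $F$ rules it out.

For $0<\varepsilon\le1/2$, let $\mathcal N_\varepsilon(F)$ be the set of laws of $U+u(U)$, where $U\sim F$ and

$$|u(x)|\le\varepsilon,\qquad|u(x)-u(y)|\le\varepsilon|x-y|\qquad\text{for all }x,y. \tag{11}$$

The lower bounds use the density $\psi(z)=\cos^2(\pi z/2)$ on $[-1,1]$, the usual prior in the van Trees inequality. Write $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Recall that $H$ dominates the total variation distance, and that $H^2$ is jointly convex and is subadditive over products. Since $\int\{(\sqrt\psi)'\}^2=\pi^2/4$,

$$H^2\big(\psi,\psi(\cdot-t)\big)\le\pi^2t^2/4 . \tag{12}$$

**Theorem 2** *There is an absolute constant $A$ with the following property. For every $F$, $0<\varepsilon\le1/2$, $0<r\le N^{-1/2}$ and $\delta>0$, and every estimator $T$, even one that depends on $F$,*

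$$\inf_{G\in\mathcal N_\varepsilon(F),\ \theta\in\mathbb R}P_{G,\theta}(|T-\theta|\le\delta)\le nm\,C_F(r)+A\Big(\frac\delta{\varepsilon r}\Big)^{1/2}. \tag{13}$$

PROOF: We may assume $nm\,C_F(r)\le1$ and $\delta\le\varepsilon r$. The plan is to choose $u$ at random, so that moving all the $Y$'s while holding the $X$'s fixed is hard to distinguish from a change in $u$.

*Step 1: a random deformation.* Let $J$ be the least integer with $2^J\ge\sqrt N$, and let $s_\ell=2^{\ell-1}r$ for $0\le\ell\le J$. Then $r\sqrt N/2\le s_J\le1$. We use the following Faber–Schauder functions $e$, with weights $w_e$.

- The *hats* are $(1-|x/s_J-k|)_+$ for $k\in\mathbb Z$. Each has weight $\varepsilon s_J/4$.
- For $1\le\ell\le J$, each interval $I=[ks_\ell,(k+1)s_\ell]$ carries a *tent of level $\ell$*. It vanishes outside $I$ and at its endpoints, equals 1 at the midpoint, and is linear on each half. Its weight is $\varepsilon s_\ell2^{-\ell/4}/24=\varepsilon r2^{3\ell/4}/48$.

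Put $u=\sum_ew_e\zeta_e\,e$, where the $\zeta_e$ are i.i.d. with density $\psi$. The sum is locally finite. It is bounded by $\varepsilon s_J/3$, and its Lipschitz constant is at most

$$\frac\varepsilon2+\frac\varepsilon{12}\sum_{\ell\ge1}2^{-\ell/4}<\varepsilon .$$

So (11) holds. Let $U_i$ and $U_j'$ be i.i.d. $F$, independent of $u$, and set

$$X_i=U_i+u(U_i),\qquad Y_j=U'_j+u(U'_j)+\theta .$$

The law $Q_\theta$ of these data is a mixture of the $P_{G,\theta}$ over $G\in\mathcal N_\varepsilon(F)$.

*Step 2: a function that separates the samples.* Let $\mathcal E$ be the event that $|U_i-U_j'|>r$ for all $i,j$. Its complement has probability at most $nm\,C_F(r)$. Fix latent points $U_i,U_j'$ for which $\mathcal E$ holds, and define

$$\chi(x)=\mathbf 1\Big\{\min_j|x-U_j'|<\min_i|x-U_i|\Big\}.$$

Let $\chi_\ell$ be the piecewise linear interpolant of $\chi$ on the grid $s_\ell\mathbb Z$. The function $\chi$ is constant within distance $s_0=r/2$ of each latent point. Hence $\chi_0(U_i)=0$ and $\chi_0(U_j')=1$.

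In the expansion

$$\chi_0=\chi_J+\sum_{\ell=1}^J(\chi_{\ell-1}-\chi_\ell),$$

the first term is a combination of hats and the $\ell$th difference is a combination of tents of level $\ell$. All coefficients lie in $[-1,1]$. The coefficient of a tent is zero if $\chi$ is constant on its interval.

Delete every term that vanishes at all the latent points. What remains is a finite sum $\sum_ec_e\,e$, still equal to 0 at each $U_i$ and to 1 at each $U_j'$.

At most $2N$ hats remain. If a tent of level $\ell$ remains, its interval contains a latent point in its interior, and $\chi$ is not constant on the interval. By the definition of $\chi$, that latent point is within $2s_\ell$ of a latent point of the other sample. The number of remaining tents of level $\ell$ is therefore at most

$$2\,\#\{(i,j):|U_i-U'_j|\le2^\ell r\}.$$

By Lemma 1(i), this count has expectation at most $10\cdot2^\ell nm\,C_F(r)\le10\cdot2^\ell$. Consequently $B=\sum_ec_e^2/w_e^2$ satisfies, with absolute constants,

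$$E(B\mathbf 1_{\mathcal E})\lesssim\frac N{(\varepsilon s_J)^2}+\sum_{\ell\ge1}\frac{2^\ell}{(\varepsilon r)^22^{3\ell/2}}\lesssim\frac1{(\varepsilon r)^2}. \tag{14}$$

*Step 3: absorbing the shift.* Condition on latent points for which $\mathcal E$ holds. The data produced by shift $\theta$ and coefficients $\zeta_e$ equal the data produced by shift 0 and coefficients $\zeta_e+\theta c_e/w_e$. By (12), the conditional laws of the data under shifts $\theta$ and 0 are within $(\pi/2)|\theta|\sqrt B$ in total variation. Averaging and using (14), we obtain

$$\|Q_\theta-Q_0\|_{TV}\le nm\,C_F(r)+A'\frac{|\theta|}{\varepsilon r}$$

for an absolute constant $A'$.

Let $k=\lceil(\varepsilon r/\delta)^{1/2}\rceil$ and $\theta_i=3i\delta$ for $1\le i\le k$. The events $\{|T-\theta_i|\le\delta\}$ are disjoint, so one of them has $Q_0$-probability at most $1/k$. For this $i$,

$$Q_{\theta_i}(|T-\theta_i|\le\delta)\le\frac1k+nm\,C_F(r)+\frac{3A'k\delta}{\varepsilon r}.$$

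Since $Q_{\theta_i}$ is a mixture of the $P_{G,\theta_i}$, this proves (13). $\diamondsuit$

**Remark 1:** Theorems 1 and 2 match. Every $G\in\mathcal N_\varepsilon(F)$ satisfies $C_F(r/2)\le C_G(r)\le C_F(2r)$. Thus (10), and with it Theorem 1, holds uniformly over $\mathcal N_\varepsilon(F)$.

If $C_F(r)\asymp r^D$, take $r=(\eta/n^2)^{1/D}$ and $\delta=\eta\varepsilon r$ in (13). The right side is then $O(\sqrt\eta)$, so the minimax rate over $\mathcal N_\varepsilon(F)$ is exactly $n^{-2/D}$. If $F$ merely has dimension $D\in(0,1)$, the choice $r=n^{-2/D-\eta}$, $\delta=n^{-\eta}r$ shows that the minimax exponent is $2/D$.

We next allow different powers in (3). Under (4), let $\mathcal F(a,b,K)$ be the class of distributions on $[-K,K]$ that satisfy (3), and put

$$\rho=\rho(a,b)=\frac{2}{\,b+3(b-a)/(1-a)\,}.$$

**Theorem 3** *Let $\hat\theta=\hat\theta_{1/4}$.*

(i) *Under (4), uniformly in $F\in\mathcal F(a,b,K)$, $\theta$, $n$ and $x>0$,*

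$$P(|\hat\theta-\theta|>xn^{-\rho})\lesssim x^{-1/(2\rho)} .$$

(ii) *Under (4), if $K$ exceeds a constant depending on $a$ and $b$, there is $c>0$ such that, for all $n$,*

$$\inf_T\ \sup_{F\in\mathcal F(a,b,K),\ \theta}P(|T-\theta|\ge cn^{-\rho})\ge1/4 .$$

(iii) *For every distribution $F$ on the line, $\hat\theta-\theta=O_P(n^{-1/2})$.*

PROOF: For $p=1/4$ we have $\beta=1/(2\rho)$. With $s=2K$, inequality (10) becomes $P(|\hat\theta-\theta|>\delta)\lesssim n^{-1/2}\delta^{-\beta}$ for $\delta\le1$. This extends to all $\delta$, because $|\hat\theta-\theta|\le2K$. Part (i) follows.

For (iii), use $L=32/C(h)$ in (8), which gives the bound $n^{-1/2}/C(h)$ up to a constant. By Lemma 1(i), $C(h)\ge C(1)\min(h,1)/5$, and $C(1)>0$. Hence (10) holds with $\beta=1$ and a constant depending on $F$.

Part (ii) is proved in the appendix. $\diamondsuit$

**Remark 2:** We have $\rho(D,D)=2/D$, $\rho(0,b)=1/(2b)$ and $\rho(a,1)=1/2$. In particular, $\rho$ has no limit at the corner $(1,1)$. This accounts for the jump between rates faster than $n^{-2}$ in dimension below one and the rate $n^{-1/2}$ for regular densities.

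Finally, we show that the restriction $p\le1/4$ in Theorem 1 is necessary. Still taking $\theta=0$, define

$$V(y)=p\int\operatorname{sign}(y-x)|y-x|^{p-1}dF(x),\qquad S_n=\frac1m\sum_jV(Y_j)-\frac1n\sum_iV(X_i).$$

**Lemma 5** *Let $0<p\le1$, and let $F$ satisfy (5) with $1-p<D\le1$. Then $V$ is bounded and uniformly continuous, and $\int V\,dF=0$. If $h_n\to0$ and $(1+h_n^{2p-2+D})\log(1/h_n)=o(n)$, then*

$$\sup_{|t|\le h_n}|M_n(t)-M(t)+tS_n|=o_P(h_n/\sqrt n).$$

PROOF: See the appendix. $\diamondsuit$

**Theorem 4** *Let $1/4<p\le1$, and let $F$ be the Cantor distribution $F_D$ with $4(1-p)/3<D<1$. Put $\tau=p+D-1$ and $h_n=n^{-1/(2\tau)}$. Then $1/(2\tau)<2/D$, and*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P(|\hat\theta_p-\theta|\le\delta h_n)=0 .$$

*Thus both parts of Theorem 1 fail for this $p$.*

PROOF: The condition on $D$ says that $4\tau>D$. Since $h_n^{2p-2+D}/n=h_n^{4\tau-D}$ tends to zero polynomially, Lemma 5 applies. By Lemma 2, $0\le M(t)\lesssim|t|^{1+\tau}$. Note also that $h_n^{1+\tau}=h_n/\sqrt n$.

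Fix $\delta\le1/2$ and suppose $|\hat\theta_p|\le\delta h_n$. Multiply the inequality $M_n(\hat\theta_p)\le M_n(2\delta h_n\operatorname{sign}S_n)$ by $\sqrt n/h_n$. For a constant $A$ this gives

$$-\delta\sqrt n|S_n|\le A\delta^{1+\tau}-2\delta\sqrt n|S_n|+o_P(1),$$

that is, $\sqrt n|S_n|\le A\delta^\tau+o_P(1)$.

The function $V$ is continuous and is positive at the right endpoint of the support, so $\int V^2dF>0$. By the central limit theorem, the last event has limiting upper probability $O(\delta^\tau)$. $\diamondsuit$

**Remark 3:** The power $1/4$ is the largest for which the Hardy–Littlewood–Sobolev step in Lemma 4 is available. Theorem 4 shows that this boundary belongs to the estimator and not only to the proof.

**Remark 4:** For $D<1$ we have obtained rates, but not a limit law or a confidence interval. Censored data and very unequal sample sizes are not treated.

## 5. Two Examples

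**The middle-thirds Cantor distribution.** Here $D=\log2/\log3$, and the errors compare as follows (exponents rounded).

| Estimator | Order of the error |
|---|---|
| Difference of the sample means | $n^{-0.5}$ |
| Hodges–Lehmann | at least $n^{-0.79}$ (Theorem 4) |
| $\hat\theta$ | $n^{-3.17}$ (Theorem 1) |
| Best of the $nm$ maximizers | $n^{-3.17}$ (Theorem 1) |

If $F$ is known, one can do vastly better. Write $Y_j-\theta=2\sum_{k\ge1}B_{jk}3^{-k}$. Then $(Y_j-Y_1)/2$ has balanced ternary digits $B_{jk}-B_{1k}$, and this expansion is almost surely unique. So the data reveal $B_{1k}$ unless $B_{1k},\dots,B_{mk}$ all agree, an event of probability $2^{1-m}$. With probability at least $1-2/m$, they therefore determine $\theta$ to within $3^{-\lfloor2^m/m\rfloor}$.

By Remark 1, allowing an arbitrarily small fixed Lipschitz deformation of $F$ changes the optimal error from doubly exponential to $n^{-2/D}$. In the regular case, by contrast, not knowing $F$ costs nothing to first order.

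**The normal distribution.** Let $F$ be standard normal and $p=1/4$. By (7),

$$M(t)=\tfrac12\gamma t^2+o(t^2),\qquad\gamma=c_p\int_0^\infty e^{-\xi^2}\xi^{3/4}d\xi .$$

Theorem 3(iii) and Lemma 5, applied with $h_n$ equal to arbitrary multiples of $n^{-1/2}$, give $\hat\theta-\theta=S_n/\gamma+o_P(n^{-1/2})$.

From (6) we find $V(y)=c_p\int_0^\infty\sin(y\xi)e^{-\xi^2/2}\xi^{-1/4}d\xi$. We also have $E\{\sin(X\xi)\sin(X\eta)\}=e^{-(\xi^2+\eta^2)/2}\sinh(\xi\eta)$. Expanding the hyperbolic sine gives

$$\frac{\int V^2dF}{\gamma^2}=\sum_{j\ge0}\frac1{(2j+1)!}\Big\{\frac{\Gamma(j+7/8)}{\Gamma(7/8)}\Big\}^2\approx1.156 .$$

So $\hat\theta$ is asymptotically normal, with efficiency about 0.865. The Hodges–Lehmann estimator has efficiency $3/\pi\approx0.955$.

## Appendix

PROOF OF LEMMA 1. Let $\mu_k=F([kr,(k+1)r))$. Two points in the same cell are within $r$ of each other, which gives the first inequality in (i). Two points within $Lr$ of each other have cell indices differing by at most $\lceil L\rceil$. Since $\sum_k\mu_k\mu_{k+j}\le\|F\|_r^2$ and $2\lceil L\rceil+1\le5L$, the rest of (i) follows.

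For (ii), put $q(x)=\{\sin(x/2)/(x/2)\}^2$. This function is nonnegative, and it exceeds 0.9 on $[-1,1]$. Since $E\cos Z\xi=|\varphi(\xi)|^2$, the Fourier formulas for the triangular kernel give

$$C(r)\ge E(1-|Z|/r)_+=\frac r\pi\int_0^\infty|\varphi(\xi)|^2q(r\xi)\,d\xi\ge\frac r4\int_0^{1/r}|\varphi|^2$$

and

$$\int_0^{1/r}|\varphi|^2\ge\int_0^{1/r}(1-r\xi)|\varphi(\xi)|^2d\xi=\frac{Eq(Z/r)}{2r}\ge\frac{C(r)}{4r}.\qquad\diamondsuit$$

PROOF OF LEMMA 3. For $s,t\in[-h,h]$ we claim that

$$|g_t(z)-g_s(z)|\le6\,(|t-s|/h)^p\,\bar g_h(z). \tag{15}$$

If $|z|\le2h$, use $|g_t-g_s|\le|t-s|^p$ and $\bar g_h(z)\ge h^p/3$. If $|z|>2h$, use the mean value theorem, together with $|z|-h\ge(|z|+h)/3$ and $|t-s|/h\le2(|t-s|/h)^p$.

Apply the symmetrization inequality to the $X$'s, conditionally on the $Y$'s, and then to the $Y$'s. With independent random signs $\epsilon_i,\epsilon_j'$ this gives

$$E\sup_{|t|\le h}|R_n(t)|\le\frac4{nm}E\sup_{|t|\le h}|W(t)|,\qquad W(t)=\sum_{i,j}\epsilon_i\epsilon_j'g_t(Z_{ij}).$$

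Condition on the data and put $\Sigma^2=\sum_{i,j}\bar g_h(Z_{ij})^2$. Two applications of Khintchine's inequality, with Minkowski's inequality between them, and (15) give

$$\|W(t)-W(s)\|_{L^{2/p}}\lesssim(|t-s|/h)^p\,\Sigma .$$

The grid of mesh $2^{-k}h$ in $[-h,h]$ has $2^{k+1}$ pairs of adjacent points. The largest absolute increment of $W$ over these pairs therefore has mean $\lesssim2^{kp/2}2^{-kp}\Sigma$. Since $W$ is continuous and $W(0)=0$, summing over $k\ge0$ bounds the conditional mean of $\sup|W|$ by a multiple of $\Sigma$. Finally $E\Sigma\le\sqrt{nm}\,\sigma_2(h)$, which proves the bound for $R_n$.

Each projection in $\Lambda_n$ is a centered average of functions that satisfy (15) with $\bar g_h*F$ in place of $\bar g_h$. The same argument, with one set of signs, gives the bound for $\Lambda_n$. $\diamondsuit$

PROOF OF THEOREM 3(ii). For $0<h\le1$ let $R=h^{(1-b)/(1-a)}$. Then

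$$h\le R\le1,\qquad R^{a-1}=h^{b-1},\qquad h^2R^{a/2-2}=h^{1/\rho}.$$

Write $\psi_s(x)=\psi(x/s)/s$. Let $f$ be the probability density proportional to

$$R^{a/2}\psi_R+\sum_ss^{b/2}\psi_s ,$$

where $s$ runs over those of $1,\frac12,\frac14,\dots$ that are at least $R$. The normalizing constant lies between 1 and a bound depending only on $b$.

Let $U$ have density $f$, and let $U'\sim F_b$ be independent of $U$. Take $F$ to be the law of

$$h\lfloor U/h\rfloor+hU' .$$

It is carried by $[-2,2]$. To verify (3), we first show that

$$r^b\lesssim\|f\|_r^2\lesssim r^a,\qquad h\le r\le1. \tag{16}$$

Note that $\|\psi_s\|_r^2$ has exact order $\min(1,r/s)$. For the upper bound we use subadditivity of $\|\cdot\|_r$. The term $R^{a/2}\psi_R$ contributes $\lesssim R^{a/2}\min(1,r/R)^{1/2}\le r^{a/2}$. The terms with $s<r$ contribute $\lesssim r^{b/2}\le r^{a/2}$. The terms with $s\ge r$ contribute $\lesssim r^{1/2}\sum_{s\ge r}s^{(a-1)/2}\lesssim r^{a/2}$.

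For the lower bound with $r\ge R$, keep only the term with $r\le s<2r$. With $h\le r<R$, keep only $R^{a/2}\psi_R$, which gives $\|f\|_r^2\gtrsim R^{a-1}r=h^{b-1}r\ge r^b$. This proves (16).

The variable that defines $F$ is within $h$ of $U$. For $r\ge h$ we thus have $C_F(r)\le C_f(3r)$ and $C_f(r)\le C_F(3r)$. Hence (3) on this range follows from (16) and Lemma 1(i).

For $r<h$, condition on the values of $\lfloor U/h\rfloor$ in two independent draws. The draws can be within $r$ of each other only if these values differ by at most 1. The properties of $F_b$ in Section 3 then show that $C_F(r)$ has exact order $\|f\|_h^2(r/h)^b$. By (16), this lies between multiples of $r^b$ and $r^a$. So $F\in\mathcal F(a,b,K)$ for some $K$ depending only on $a$ and $b$.

Replacing $U$ by $U+h$ shifts $F$ by exactly $h$. By data processing, convexity of $H^2$ and (12),

$$H^2\big(F,F(\cdot-h)\big)\le H^2\big(f,f(\cdot-h)\big)\lesssim h^2\Big(R^{a/2-2}+\sum_ss^{b/2-2}\Big)\lesssim h^{1/\rho}.$$

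Take $h$ to be a sufficiently small multiple of $m^{-\rho}$. The laws of the data under $\theta=0$ and $\theta=h$ are then within $1/2$ in total variation. Under one of them, $|T-\theta|\ge h/2$ has probability at least $1/4$. $\diamondsuit$

PROOF OF LEMMA 5. Summing (5) over dyadic shells gives

$$\sup_y\int_{|y-x|\le\eta}|y-x|^{p-1}dF(x)\lesssim\eta^{p+D-1}.$$

Replace the kernel $p\operatorname{sign}(z)|z|^{p-1}$ by its linear interpolant on $[-\eta,\eta]$. The new kernel is bounded and Lipschitz, and its convolution with $F$ converges uniformly to $V$ as $\eta\to0$. So $V$ is bounded and uniformly continuous. The kernel is odd, so $\int V\,dF=0$.

By Fubini's theorem,

$$Eg_t(y-X_1)=-\int_0^tV(y-s)\,ds,\qquad Eg_t(Y_1-x)=\int_0^tV(x+s)\,ds .$$

Thus $\Lambda_n(t)+tS_n$ is the integral, from 0 to $t$, of the difference between two centered sample averages. The averaged functions are $V(\cdot+s)-V$ and $V(\cdot-s)-V$. If $\omega$ is the modulus of continuity of $V$, it follows that

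$$E\sup_{|t|\le h}|\Lambda_n(t)+tS_n|\le4h\,\omega(h)/\sqrt n .$$

Next, (5) implies $C(r)\lesssim r^D$. Summing over dyadic shells between $h$ and 1 gives, for $h\le1/2$,

$$\sigma_2^2(h)=h^2E(|Z|+h)^{2p-2}\lesssim h^2(1+h^{2p-2+D})\log(1/h).$$

By Lemma 3 and the condition on $h_n$, we have $\sup_{|t|\le h_n}|R_n(t)|=o_P(h_n/\sqrt n)$. Adding the two bounds proves the lemma. $\diamondsuit$
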